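# Honest confidence sets and adaptive tests under local privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference about a density of unknown smoothness from locally differentially private messages. With fixed non-interactive channels, an $L^2$ confidence set that is honest at smoothness $r$ is known to adapt only up to smoothness $4r/3$, against $2r$ without privacy, and known constructions lose a logarithmic factor. It has been asked whether interaction widens this range and whether the logarithm is necessary. We answer both questions. Shared randomness alone restores the range $2r$, and no amount of interaction goes further. The logarithm is necessary without interaction and disappears with two rounds. We also determine the adaptive rate of goodness-of-fit testing. There, adaptation costs a factor $\log N\sqrt{\log\log N}$ in the effective sample size $N$ with fixed channels, and a factor $\log N$ with shared randomness or full interaction. All upper and lower bounds match up to constants.

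## 1 Introduction

In locally private density estimation, $n$ users hold independent observations $X_1,\dots,X_n$ from an unknown density $f$, and the statistician sees only $\varepsilon$-differentially private messages. For $\varepsilon\le1$ the effective sample size is $N=n\varepsilon^2$. Over a ball $\Sigma_s$ of densities with smoothness $s$, the minimax $L^2$ error is of order $N^{-s/(2s+2)}$ [13]. To report the accuracy of an estimate when $s$ is only known to lie in $[r,R]$, one asks for a set $\mathcal C$ that is both *honest* and *adaptive*:

$$\inf_{f\in\Sigma_r}P_f(f\in\mathcal C)\ge1-\alpha, \tag{1}$$

$$\sup_{f\in\Sigma_s}E_f\operatorname{diam}(\mathcal C)\le C\,N^{-s/(2s+2)}\quad\text{for all }s\in[r,R]. \tag{2}$$

Without privacy, the analogous requirements are compatible when $R\le 2r$ and not otherwise [7, 12, 16]. Khan and Randrianarisoa [15] showed that non-interactive local privacy moves this boundary to $4r/3$. Their sets satisfy (2) up to a logarithmic factor, as adaptive private estimators do [8, 11]. They leave open whether interaction enlarges the range, and whether the logarithm is needed.

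There is a similar gap for goodness-of-fit testing. For known $s$, the separation rate is $N^{-2s/(4s+3)}$ with fixed channels [17]. Interaction improves it to $N^{-s/(2s+1)}$, up to logarithms [9]; see [1, 6] for discrete distributions. Without privacy, not knowing $s$ costs a factor $\sqrt{\log\log n}$ in sample size [19]. Adaptive private tests lose polylogarithmic factors [10, 17], and to our knowledge the necessary loss has not been determined.

The difficulty in both problems is that a private message cannot be reused at every resolution. The messages carry a total amount of information of order $N$, which must be divided among about $\log N$ scales. The best division depends on how the users can coordinate. We consider three cases: fixed channels (*private coin*), channels that depend on a common random seed (*public coin*), and arbitrary *interactive* protocols.

This paper makes two contributions. First, we show that the optimal diameter at smoothness $s$, subject to (1), is of order $M^{-s/(2s+2)}+t$, with $M$ and $t$ as in Table 1. This answers both questions of [15], and separates two effects: shared randomness widens the range, while interaction removes the logarithm. Second, we find the adaptive testing rate $\rho_s$ in all three cases. The optimal public-coin test asks only a constant number of distinct questions, each of which is sensitive to all scales at once.

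| Protocols | $M$ | $t$ | $\rho_s$ |
|---|---|---|---|
| private coin | $N/\log N$ | $N^{-2r/(4r+3)}$ | $\big(N/(\log N\sqrt{\log\log N})\big)^{-2s/(4s+3)}$ |
| public coin | $N/\log N$ | $N^{-r/(2r+1)}$ | $(N/\log N)^{-s/(2s+1)}$ |
| interactive | $N$ | $N^{-r/(2r+1)}$ | $(N/\log N)^{-s/(2s+1)}$ |

*Table 1. The quantities that determine the optimal rates.*

Section 2 sets up the problem and constructs confidence balls whose radii satisfy an oracle inequality. Section 3 gives the matching lower bounds, and Section 4 treats testing. Auxiliary lemmas are proved in the appendices.

## 2 Confidence balls over nested smoothness classes

We first state our assumptions and illustrate them. We then describe one procedure whose three variants cover the three kinds of protocol.

### 2.1 Assumptions

Densities are taken with respect to a probability measure $\mu$. We write $\|\cdot\|$ for both the $L^2(\mu)$ norm and the Euclidean norm.

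**Assumption A.** There is an orthonormal basis $\psi_0=1,\psi_1,\psi_2,\dots$ of $L^2(\mu)$ and a constant $A$ such that $\sum_{k=1}^K|\psi_k(x)|\le A\sqrt K$ for all $x$ and $K$.

Let $\theta^K=(\langle f,\psi_k\rangle)_{k=1}^K$, and let $b_K(f)$ be the distance from $f$ to the span of $\psi_0,\dots,\psi_K$. The smoothness classes are

$$\Sigma_s=\{\text{densities }f:\ b_K(f)\le BK^{-s}\text{ for all }K\ge1\}.$$

They decrease with $s$, and all contain the uniform density $1$.

**Assumption B.** Given the data, the transcript $Z$, including any shared randomness, has a density of the form $\prod_{i=1}^nq_i(z\mid x_i)$, where $q_i(z\mid x)\le e^\varepsilon q_i(z\mid x')$ for all $i,z,x,x'$.

We call any such protocol *interactive*. This includes fully interactive protocols, in which users may speak many times [14]: the factor $q_i$ collects the conditional densities of the messages of user $i$. A protocol is *private coin* if $Z=(Z_1,\dots,Z_n)$, where each $Z_i$ is drawn independently from a fixed channel applied to $X_i$. It is *public coin* if it has this form conditionally on a seed $U$ that is independent of the data. These last two kinds are *non-interactive*.

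Throughout, $0<r<R$, $B>0$ and $\alpha\in(0,1/4]$ are fixed, $\varepsilon\in(0,1]$, and $N=n\varepsilon^2$. The constants $c,C>0$ depend only on $(A,B,r,R,\alpha)$ and may change between occurrences. All results assume that $N$ exceeds a constant of this kind. Group sizes are rounded down, which affects only constants because $n\ge N$.

### 2.2 Two examples

**Example 1 (Histograms).** The Haar basis on $[0,1]$, ordered by resolution, satisfies Assumption A with $A=4$. Indeed, each resolution $j$ contributes at most $2^{j/2}$ to the sum. Here $b_{2^j-1}(f)$ is the error of the best histogram with $2^j$ equal bins.

**Example 2 (Smooth densities in dimension $d$).** Periodized, compactly supported wavelets on $[0,1]^d$ satisfy Assumption A for the same reason. If they are regular enough, $\Sigma_s$ corresponds to a ball of the Besov space $B^{sd}_{2,\infty}$. Results for smoothness $s$ in dimension $d$ therefore follow on replacing $s$ by $s/d$. They also hold for the Sobolev balls $\sum_kk^{2s}\langle f,\psi_k\rangle^2\le B^2$, which lie inside $\Sigma_s$ and contain every density used in our lower bounds.

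### 2.3 The confidence procedure

All our messages are based on randomized response. Let $\kappa=(e^\varepsilon+1)/(e^\varepsilon-1)\le3/\varepsilon$. A user *answers* a function $\varphi$ with $|\varphi|\le1$ by releasing $Y=\pm\kappa$ with probabilities $\frac12(1\pm\varphi(X)/\kappa)$. This is $\varepsilon$-private, and $E[Y\mid X]=\varphi(X)$. For $\tau\in\{\pm1\}^K$, define

$$\varphi_\tau=\frac1{A\sqrt K}\sum_{k=1}^K\tau_k\psi_k ,$$

so that $|\varphi_\tau|\le1$. We use a group of $m$ users in one of two ways. In both, $v=A^2\kappa^2K/m$.

- In a *vector report* of dimension $K$, each user draws their own uniform $\tau$, answers $\varphi_\tau$, and sends $V=A\sqrt K\,Y\tau$. Then $EV=\theta^K$ and $EVV^\top=A^2\kappa^2K\,I$. So the group average is unbiased for $\theta^K$, with covariance at most $vI$.
- In a *sketch* of dimension $K$, the whole group answers $\varphi_\tau$ for one shared uniform $\tau$. Given $\tau$, the average $W$ of the values $A\sqrt K\,Y$ has mean $\langle\tau,\theta^K\rangle$ and variance at most $v$.

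The sketch is a private version of that of Alon, Matias and Szegedy [4]. Shared random projections were used for private testing in [1].

Algorithm 1 selects a dimension, estimates $f$, and then bounds the error on fresh users. The selection step is a penalized criterion in the style of [5], with the budget split evenly over a grid of geometrically growing penalties as in [3]. Estimating the loss on held-out data follows Robins and van der Vaart [16].

> **Algorithm 1 (Private confidence ball).** Take $M$ and $t$ from Table 1. Set $J=\lceil\log_2N/(2r+2)\rceil$ and $K_*=\lceil t^{-1/r}\rceil$. Divide the users into three equal batches.
>
> *Selection.* Split batch 1 into $2J$ equal groups. For $l=1,\dots,J$, obtain two vector reports of dimension $2^l$. Let $S_l$ be their inner product over the coordinates $2^{l-1}<k\le2^l$. Choose
> $$\hat\jmath\in\operatorname*{argmin}_{0\le j\le J}\Big\{\frac{4^j}M-\sum_{l=1}^jS_l\Big\}. \tag{3}$$
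>
> *Estimation.* With interaction, all of batch 2 gives one vector report $\hat\theta$ of dimension $2^{\hat\jmath}$. Without interaction, split batch 2 into $J+1$ equal groups, let group $j=0,\dots,J$ report in dimension $2^j$, and let $\hat\theta$ be the report of group $\hat\jmath$. Set $\hat f=1+\sum_k\hat\theta_k\psi_k$. Pad $\hat\theta$ with zeros to a vector $a\in\mathbb R^{K_*}$.
>
> *Certification.* With a public coin or interaction, split batch 3 equally to obtain $T=\lceil8/\alpha\rceil$ independent sketches $(\tau^i,W_i)$ of dimension $K_*$, and set
> $$\bar D=2\Big(\frac1T\sum_{i=1}^T(W_i-\langle\tau^i,a\rangle)^2\Big)^{1/2}+2\sqrt{2v/\alpha}. \tag{4}$$
> With private coins, split batch 3 equally to obtain two vector reports $\hat\theta',\hat\theta''$ of dimension $K_*$, and set
> $$\bar D=\Big(2\langle\hat\theta'-a,\hat\theta''-a\rangle_++4v\sqrt{K_*}/\alpha\Big)^{1/2}. \tag{5}$$
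>
> Output the ball $\mathcal C$ with centre $\hat f$ and radius $\bar D+BK_*^{-r}$.

In (4) and (5), $v$ refers to the groups of batch 3. The padding is possible because $2^J\le K_*$ for large $N$.

### 2.4 Main result and some consequences

**Theorem 1.** *For each of the three kinds of protocol, the ball of Algorithm 1 satisfies (1). Moreover, for every $f\in\Sigma_r$,*

$$E_f\operatorname{diam}(\mathcal C)\le C\inf_{K\ge1}\Big\{b_K(f)+\frac K{\sqrt M}\Big\}+Ct. \tag{6}$$

*In particular, for every $s\ge r$,*

$$\sup_{f\in\Sigma_s}E_f\operatorname{diam}(\mathcal C)\le C\big(M^{-s/(2s+2)}+t\big). \tag{7}$$

**Remarks.**

(a) The sketches are linear in $f$, so the centre $a$ can be subtracted after the messages arrive. This is why certification needs no interaction.

(b) The analysis of (4) uses only four-wise independence of the coordinates of each $\tau^i$. A public seed of $O(\log N)$ bits is therefore enough [4].

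(c) The interactive variant has two rounds, and each user speaks once. The only data-dependent broadcast is $\hat\jmath$.

### 2.5 Proofs

We need two facts about the reports, both proved in Appendix A.

**Lemma 1.** *Let $\hat\theta',\hat\theta''$ be independent vector reports of dimension $K$, let $\Pi$ be a coordinate projection, and fix $a\in\mathbb R^K$. Put $D=\|\Pi(\theta^K-a)\|$. Then $S=\langle\Pi(\hat\theta'-a),\Pi(\hat\theta''-a)\rangle$ has mean $D^2$ and variance at most $2vD^2+Kv^2$.*

**Lemma 2.** *Fix $a\in\mathbb R^{K_*}$ and let $D=\|\theta^{K_*}-a\|$. In both (4) and (5), $P(D\le\bar D)\ge1-\alpha$ and $E\bar D\le2D+Ct$.*

The next result controls the centre of the ball.

**Proposition 1.** *For $f\in\Sigma_r$, we have $E_f\|\hat f-f\|^2\le C\inf_{K\ge1}\{b_K(f)^2+K^2/M\}+Ct^2$.*

*Proof.* Write $\beta_j=b_{2^j}(f)^2$, $\gamma_j=4^j/M$ and $e_l=\beta_{l-1}-\beta_l=ES_l$. Define

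$$\zeta=\sum_{l=1}^J\big(|S_l-e_l|-e_l/2-\gamma_l/4\big)_+ .$$

Note that $\sum_{l\le j}\gamma_l/4\le\gamma_j/3$. Fix $j\le J$. If $\hat\jmath<j$, then (3) gives

$$\gamma_j\ge\sum_{\hat\jmath<l\le j}S_l\ge\tfrac12(\beta_{\hat\jmath}-\beta_j)-\tfrac13\gamma_j-\zeta .$$

If $\hat\jmath>j$, it gives

$$\gamma_{\hat\jmath}-\gamma_j\le\sum_{j<l\le\hat\jmath}S_l\le\tfrac32\beta_j+\tfrac13\gamma_{\hat\jmath}+\zeta .$$

Since $\beta_j$ is nonincreasing and $\gamma_j$ is increasing, in every case

$$\beta_{\hat\jmath}+\gamma_{\hat\jmath}\le4(\beta_j+\gamma_j)+2\zeta. \tag{8}$$

The reports behind $S_l$ have variance parameter $v_l\le C2^lJ/N$. Using $(x-y)_+\le x^2/(4y)$, Lemma 1 and $M\le N$, we get

$$E\zeta\le\sum_{l=1}^J\frac{2v_le_l+2^lv_l^2}{2e_l+\gamma_l}\le\sum_{l=1}^J\Big(v_l+\frac{2^lv_l^2}{\gamma_l}\Big)\le\frac{C\,2^JJ^2}N\le\frac{CN^{1/(2r+1)}}N\le Ct^2 .$$

The group that supplies $\hat\theta$ consists of users outside batch 1, and its size satisfies $m\varepsilon^2\ge cM$. Hence $E[\|\hat f-f\|^2\mid\hat\jmath]\le\beta_{\hat\jmath}+C\gamma_{\hat\jmath}$. With (8), this proves the claim for $K$ on the grid.

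For any other $K\le2^J$, rounding up to a power of two loses at most a factor of $4$. For $K>2^J$, use $j=J$. Since $2^{J(2r+2)}\ge N$, we have $\beta_J\le B^22^{-2Jr}\le B^2\gamma_J$, and $\gamma_J\le K^2/M$. ∎

*Proof of Theorem 1.* Condition on the first two batches. For $f\in\Sigma_r$,

$$D\le\|\hat f-f\|\le D+BK_*^{-r}.$$

Lemma 2 then gives coverage, and shows that the conditional expected radius is at most $2\|\hat f-f\|+Ct$. Proposition 1 and Jensen's inequality give (6). Taking $K=\lceil M^{1/(2s+2)}\rceil$ gives (7). ∎

## 3 Lower bounds for confidence sets

We now show that both terms in (7) are necessary. The argument measures how much information a protocol spends at each scale.

### 3.1 The information budget

For a protocol satisfying Assumption B, define the random functions

$$u_i(x)=\frac{q_i(Z\mid x)}{\int q_i(Z\mid y)\,d\mu(y)}-1 .$$

Let $\Gamma_j=\{2^j,\dots,2^{j+1}-1\}$ be the $j$th block of indices. The information spent on this block is

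$$I_j(f)=\sum_{i=1}^n\sum_{k\in\Gamma_j}E_f\langle\psi_k,u_i\rangle^2 .$$

We write $P_f$ for the law of the transcript, and $P_\pi$ for its mixture under a prior $\pi$. A density is called *flat* if $|f-1|\le1/4$.

**Lemma 3.** *For every density $f$, we have $dP_f/dP_1=\prod_i(1+\langle f-1,u_i\rangle)$ and $\sum_jI_j(f)\le4N$. For flat $f$ and $f'$,*

$$\mathrm{KL}(P_f\|P_{f'})\le2\sum_{i=1}^nE_f\langle f'-f,u_i\rangle^2. \tag{9}$$

*If the protocol is non-interactive and $f$ is flat, then $I_j(f)\le\frac54I_j(1)$.*

The proof is in Appendix B. The last assertion says that a non-interactive protocol cannot move its budget to the scale that matters for $f$.

### 3.2 Main result and the range of adaptation

**Theorem 2.** *Consider a protocol of any of the three kinds, with $M$ and $t$ as in Table 1, and let $\mathcal C$ satisfy (1).*

*(a) At the uniform density, $E_1\operatorname{diam}(\mathcal C)\ge ct$.*

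*(b) In the interactive case, for every $s\in[r,R]$,*

$$\sup_{f\in\Sigma_s}E_f\operatorname{diam}(\mathcal C)\ge cM^{-s/(2s+2)}. \tag{10}$$

*In the non-interactive cases, for each $\eta>0$, (10) holds for all $s\in[r,R]$ outside a set of Lebesgue measure at most $\eta$, with $c$ depending also on $\eta$.*

Some exceptional set must be allowed, since a protocol may devote half of its users to one favoured value of $s$. Comparing the exponent of $t$ with $R/(2R+2)$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Requirements (1) and (2) can be met, up to a power of $\log N$ in (2),*

*(a) by a private-coin protocol if and only if $R\le4r/3$;*

*(b) by a public-coin protocol, or by an interactive one, if and only if $R\le2r$.*

*When $R\le 2r$, a two-round protocol meets them with no logarithmic loss. No non-interactive protocol does so for any $R>r$. Within the ranges above, the optimal non-interactive loss is $(\log N)^{s/(2s+2)}$.*

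Part (a) recovers the boundary of [15]. The remaining statements answer the two questions asked there.

The effective sample size $N/\log N$ agrees with the cost of one-shot adaptive estimation found by Cai, Chakraborty and Vuursteen [11]. They also remark that their lower-bound techniques apply to sequential protocols. For integrated squared error under local privacy, Proposition 1 shows that such an extension cannot cover our two-round protocol.

### 3.3 Proof of Theorem 2

Our hard instances perturb the uniform density within one block. With $K=2^j$, the definition of $\Sigma_s$ shows that for a density $1+g$,

$$g\in\operatorname{span}\{\psi_k:k\in\Gamma_j\}\ \text{ and }\ \|g\|\le B(2K)^{-s}\quad\Longrightarrow\quad1+g\in\Sigma_s. \tag{11}$$

The first construction is a hypercube.

**Lemma 4.** *Let $K=2^j$ and $0<\rho\le1/(6A)$. For sign vectors $\tau$, put $f_\tau=1+\rho K^{-1/2}\sum_{k\in\Gamma_j}\tau_k\psi_k$, and let $\pi$ be uniform on these densities.*

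*(a) $\mathrm{TV}(P_1,P_\pi)^2\le\rho^2I_j(1)/K$.*

*(b) Suppose that every $f_\tau$ lies in $\Sigma_r$ and satisfies $\rho^2I_j(f_\tau)\le K^2/256$. Then every honest set has $\max_\tau E_{f_\tau}\operatorname{diam}(\mathcal C)\ge\rho/24$.*

With private coins, we can choose the perturbation after seeing the channels, and place it in their least informative directions. This idea is due to Acharya, Canonne and Tyagi [2]. Section 4 needs it at many scales simultaneously, so we state it in that form.

**Lemma 5.** *Consider a private-coin protocol, a number $h>0$, and a set $\mathcal J$ of $L$ blocks with $I_j(1)\le\Lambda$ for $j\in\mathcal J$. Put $\delta_j^2=h\,2^{3j/2}/\Lambda$ and $K_0=\min_{j\in\mathcal J}2^j$. Suppose that $K_0\ge\max\{68,8h^2\}$ and that $3A\delta_j\sqrt j\le1$ on $\mathcal J$.*

*Then there is a finitely supported prior $\pi$ on densities $1+g$, where each $g$ lies in the span of a block $j\in\mathcal J$ and has $\delta_j/2\le\|g\|\le\delta_j$, such that*

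$$1+\chi^2(P_\pi\|P_1)\le\Big(1-\frac{34}{K_0}\Big)^{-2}\Big(1+\frac{6(e^{4h^2}-1)}L\Big).$$

Both lemmas are proved in Appendix B. In all our applications, $N^c\le2^j\le N$, the perturbations have norm at most $N^{-c}$, and $h^2\le\log\log N$. The size conditions on $\rho$, $K_0$ and $\delta_j$ therefore hold for large $N$.

*Proof of Theorem 2(a).* Suppose that $\pi$ is supported on densities in $\Sigma_r$ at distance at least $ct$ from $1$, and that $\mathrm{TV}(P_1,P_\pi)\le1/4$. By honesty, $\mathcal C$ meets the support of $\pi$ with $P_\pi$-probability at least $3/4$, hence with $P_1$-probability at least $1/2$. It also contains $1$ with $P_1$-probability at least $3/4$. Both events hold with probability at least $1/4$, which proves the claim. It remains to construct $\pi$.

For an arbitrary protocol, let $K$ be the largest power of two not exceeding $N^{1/(2r+1)}$, and let $\rho=c_1N^{-r/(2r+1)}$. Lemmas 3 and 4(a) give $\mathrm{TV}^2\le4N\rho^2/K\le8c_1^2$. For small $c_1$ this is at most $1/16$, and (11) places the hypercube in $\Sigma_r$.

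For a private-coin protocol, let $K=2^j$ be the largest power of two not exceeding $N^{2/(4r+3)}$. Apply Lemma 5 with $\mathcal J=\{j\}$, $\Lambda=4N$ and a small constant $h$. Then $\delta_j\asymp\sqrt h\,t$ and $K^{-r}\ge t$, so (11) applies. For small $h$ and large $N$ we have $\chi^2\le1/4$, and hence $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le1/4$. ∎

*Proof of Theorem 2(b).* Let $j(s)=\lfloor\log_2M/(2s+2)\rfloor$, $K=2^{j(s)}$ and $\rho=c_1M^{-s/(2s+2)}$. For small $c_1$, the hypercube is flat and lies in $\Sigma_s$, and $\rho^2/K^2\le4c_1^2/M$. By Lemma 4(b), it suffices to show that $I_{j(s)}(f)\le CM$ for all flat $f$.

In the interactive case $M=N$, and this follows from Lemma 3. In the non-interactive cases, $j(\cdot)$ takes each value on a subinterval of $[r,R]$ of length at most $C/\log N$. Therefore

$$\int_r^RI_{j(s)}(1)\,ds\le\frac C{\log N}\sum_jI_j(1)\le CM .$$

By Markov's inequality, $I_{j(s)}(1)\le CM/\eta$ outside a set of measure $\eta$. The last assertion of Lemma 3 transfers this bound to all flat $f$. ∎

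## 4 Adaptive goodness-of-fit testing

Interaction helped in Section 2 because a first round could locate the relevant scale. In testing, the null hypothesis gives no indication of which scale to examine. We will see that a logarithmic cost then remains for every protocol.

### 4.1 Problem setting and algorithms

We test the hypothesis $f=1$. A test *achieves* the separations $(\Delta_s)_{s\in[r,R]}$ if it has level $\alpha$, and has power at least $1-\alpha$ at every $f$ for which some $s\in[r,R]$ satisfies $f\in\Sigma_s$ and $\|f-1\|\ge\Delta_s$. In this section $J=\lceil\log_2N\rceil$.

With private coins, we divide the users among the scales and correct for multiplicity.

> **Algorithm 2 (Private-coin test).** Split the users into $2J$ equal groups. For $j=1,\dots,J$, let $S_j$ be the inner product of two vector reports of dimension $2^j$, with variance parameter $v_j$. Put $\ell=\log(2J/\alpha)$. Reject if $S_j>C_0v_j\sqrt{\ell(2^j+\ell)}$ for some $j$.

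Here $C_0$ is the universal constant of Lemma 7 below.

With a public coin, one could likewise run a sketch at each scale. The multiplicity correction would then cost an extra factor $\log\log N$. To avoid it, we merge the scales into one question. The sum $J^{-1/2}\sum_j\varphi_{\tau^j}$ has the right weights, but it can be of order $\sqrt J$, and randomized response needs a bounded function. We use instead

$$\Phi=e^{-1/2}\operatorname{Im}\prod_{j=1}^J\Big(1+\frac{\mathrm i\,\varphi_{\tau^j}}{\sqrt J}\Big), \tag{12}$$

where the $\tau^j\in\{\pm1\}^{2^j}$ are independent and uniform. Then $|\Phi|\le e^{-1/2}(1+1/J)^{J/2}\le1$. Complex Riesz products of this kind are a classical tool for lacunary series [18].

> **Algorithm 3 (Public-coin test).** Split the users into $T=\lceil75\log(2/\alpha)\rceil$ groups of size $m$. Group $i$ answers an independent copy $\Phi_i$ of (12), with average answer $\bar Y_i$. Put $\lambda=\kappa\sqrt{2T/(\alpha m)}$. Reject if $|\bar Y_i-\int\Phi_i\,d\mu|>\lambda$ for some $i$.

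### 4.2 Main result and some consequences

**Theorem 3.** *Let $\rho_s$ be as in Table 1. Algorithm 2 achieves the separations $(C\rho_s)$ in the private-coin case, and Algorithm 3 achieves them in the other two cases. In each case, no protocol of the given kind achieves $(c\rho_s)$.*

**Remarks.**

(a) The lower bound holds for every nondegenerate interval $[r,R]$. So the rate cannot be improved throughout any subinterval either.

(b) With private coins, the cost of adaptation is a product of two factors: $\log N$ for dividing the budget, and the classical $\sqrt{\log\log N}$ of [19]. Shared randomness removes the second factor. Even full interaction cannot remove the first. A logarithmic cost of dividing a budget also arises in distributed testing under communication constraints [20].

### 4.3 Proof of Theorem 3

The main point is that (12) detects a signal at any one scale with constant probability, whatever is present at the other scales.

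**Lemma 6.** *Let $g=f-1$ and $K=2^j$ with $1\le j\le J$. If $\|\theta^K\|\ge\|g\|/2>0$, then*

$$P\Big(|\langle g,\Phi\rangle|\ge\frac{\|g\|}{14A\sqrt{KJ}}\Big)\ge\frac1{75}.$$

*Proof.* Let $F$ be the product in (12) with the $j$th factor omitted. It is independent of $\tau^j$, and satisfies $|F(x)|\le\sqrt e$ and $EF(x)=1$ for every $x$. Define $w\in\mathbb R^K$ by $w_k=\langle g\operatorname{Re}F,\psi_k\rangle$. Then

$$\sqrt e\,\langle g,\Phi\rangle=\langle g,\operatorname{Im}F\rangle+\frac{\langle\tau^j,w\rangle}{A\sqrt{KJ}}. \tag{13}$$

Bessel's inequality gives $\|w\|\le\sqrt e\,\|g\|$. On the other hand, $E\|w\|\ge\|Ew\|=\|\theta^K\|\ge\|g\|/2$. It follows that $\|w\|\ge\|g\|/4$ with probability at least $1/(4\sqrt e)\ge1/7$.

Now condition on $F$. Since $E\langle\tau^j,w\rangle^4\le3\|w\|^4$, the Paley–Zygmund inequality gives $|\langle\tau^j,w\rangle|\ge\|w\|/2$ with probability at least $3/16$. By symmetry, with probability at least $3/32$ this holds and the two terms in (13) do not have opposite signs. The lemma follows because $3/224\ge1/75$ and $8\sqrt e\le14$. ∎

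For Algorithm 2 we need a tail bound under the null, proved in Appendix A.

**Lemma 7.** *There is a universal constant $C_0$ such that, for $f=1$ and any $\ell>0$, two independent vector reports of dimension $K$ satisfy $P\big(\langle\hat\theta',\hat\theta''\rangle>C_0v\sqrt{\ell(K+\ell)}\big)\le2e^{-\ell}$.*

*Proof of the upper bounds.* Consider Algorithm 3. By Chebyshev's inequality and a union bound, with probability at least $1-\alpha/2$ we have $|\bar Y_i-\langle f,\Phi_i\rangle|\le\lambda$ for all $i$. This gives the level. Also $\lambda\le C/\sqrt N$.

Let $f\in\Sigma_s$ and $g=f-1$, with $\|g\|\ge C_1\rho_s$ and $C_1\ge2B$. Let $K$ be the smallest power of two that is at least $\rho_s^{-1/s}=(N/\log N)^{1/(2s+1)}$. Then $K\le2^J$ and $b_K(f)\le B\rho_s$, so $\|\theta^K\|\ge\|g\|/2$. Moreover, $KJ\le CN\rho_s^2$. The threshold in Lemma 6 is thus at least $cC_1/\sqrt N$, which exceeds $2\lambda$ for large $C_1$. Some $\Phi_i$ reaches this threshold with probability at least $1-e^{-T/75}\ge1-\alpha/2$. The power is therefore at least $1-\alpha$.

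For Algorithm 2, Lemma 7 and a union bound give the level. Let $f\in\Sigma_s$ with $\|f-1\|\ge C_1\rho_s$, where $\rho_s$ is now the private-coin rate. Let $K=2^j$ be the smallest power of two that is at least $\rho_s^{-1/s}$. Then $D=\|\theta^K\|\ge(C_1-B)\rho_s$. Since $s\le R$, we have $\ell\le K\le2^J$ for large $N$. Both $v_j\sqrt K$ and the $j$th rejection threshold are then at most

$$\frac{CK^{3/2}\log N\sqrt{\log\log N}}N\le C\rho_s^2 .$$

By Lemma 1, $S_j$ has mean $D^2$ and variance at most $C(\rho_s^2D^2+\rho_s^4)$. For large $C_1$, Chebyshev's inequality gives power at least $1-\alpha$. ∎

*Proof of the lower bounds.* It suffices to find a prior $\pi$ on the alternatives with $\mathrm{TV}(P_1,P_\pi)<1/2$, since $1-2\alpha\ge1/2$.

For an arbitrary protocol, put $M_1=N/\log N$. There are at least $c\log N$ integers $j$ for which $2^{j(2s+1)}=M_1$ has a solution $s=s_j$ in $[r,R]$. By Lemma 3, one of them has $I_j(1)\le CM_1$. Take the hypercube on this block with $\rho=c_12^{-js_j}=c_1\rho_{s_j}$. For small $c_1$, it lies in $\Sigma_{s_j}$ by (11), and Lemma 4(a) gives $\mathrm{TV}^2\le Cc_1^2<1/4$.

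For a private-coin protocol, put $M_2=N/(\log N\sqrt{\log\log N})$. There are at least $c\log N$ integers $j$ for which $2^{j(2s+3/2)}=M_2$ has a solution $s=s_j$ in $[r,R]$. By Lemma 3, at least half of them satisfy $I_j(1)\le\Lambda$, where $\Lambda=C_2N/\log N$ for a suitable constant $C_2$. Apply Lemma 5 to these blocks, with $h=c_1\sqrt{\log\log N}$ and $c_1\le1/4$. Then

$$\delta_j^2=\frac{c_1}{C_2}\,\frac{2^{3j/2}}{M_2}=\frac{c_1}{C_2}\,2^{-2js_j}=\frac{c_1}{C_2}\,\rho_{s_j}^2 .$$

For small $c_1$, each density in the prior lies in some $\Sigma_{s_j}$ by (11), and is at distance at least $c\rho_{s_j}$ from $1$. Finally, $e^{4h^2}\le(\log N)^{1/4}$, while $L\ge c\log N$ and $K_0\ge N^c$. Hence $\chi^2(P_\pi\|P_1)\to0$, uniformly over protocols. ∎

## 5 Discussion

We have determined the optimal size of honest $L^2$ confidence sets, and the optimal adaptive testing rate, for three kinds of locally private protocol. Shared randomness lets many users measure the same random direction. This improves the polynomial rate at which an error can be detected, and restores the classical range of adaptation. Interaction lets the protocol move its budget to a scale it has already found. This removes the logarithm for confidence sets, but does not help a test that has yet to find any signal.

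Our results are restricted to $\varepsilon\le1$ and to $L^2$ loss. For large $\varepsilon$, one message can inform several scales, and the rates must eventually meet their non-private counterparts. We do not know the exact transition. For $L^p$ loss with $p>2$, sparse perturbations matter, and a sketch of the $L^2$ norm no longer measures the error accurately. It would be interesting to know whether shared randomness and interaction still give the same range of adaptation there.

## Appendix A Auxiliary results for the upper bounds

*Proof of Lemma 1.* Let $w=\Pi(\theta^K-a)$, and let $\xi',\xi''$ be the projected errors of the two reports. Then

$$S-D^2=\langle w,\xi'\rangle+\langle w,\xi''\rangle+\langle\xi',\xi''\rangle .$$

The three terms are centred and uncorrelated. Their variances are at most $vD^2$, $vD^2$ and $Kv^2$. ∎

*Proof of Lemma 2.* Write $K=K_*$ and $w=\theta^K-a$.

In (4), we have $W_i-\langle\tau^i,a\rangle=\langle\tau^i,w\rangle+\xi_i$, where $E[\xi_i\mid\tau^i]=0$ and $E\xi_i^2\le v$. Let $\hat D$ be the root mean square of these $T$ numbers. Coverage is trivial if $D=0$, so suppose $D>0$. The variable $\langle\tau^i,w\rangle^2$ has mean $D^2$ and variance at most $2D^4$. The inequalities of Chebyshev and Markov give

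$$P\Big(\frac1T\sum_i\langle\tau^i,w\rangle^2<\frac{D^2}4\Big)\le\frac{32}{9T}\le\frac\alpha2,\qquad P\Big(\frac1T\sum_i\xi_i^2>\frac{2v}\alpha\Big)\le\frac\alpha2 .$$

Outside these events, the triangle inequality gives $\hat D\ge D/2-\sqrt{2v/\alpha}$, that is, $D\le\bar D$. For any $D$, we have $E\hat D^2\le D^2+v$ and $v\le CK/N\le Ct^2$, which bounds $E\bar D$.

In (5), let $S=\langle\hat\theta'-a,\hat\theta''-a\rangle$. By Lemma 1 and Chebyshev's inequality, with probability at least $1-\alpha$,

$$D^2\le S+\alpha^{-1/2}\big(\sqrt{2v}\,D+v\sqrt K\big)\le S+\frac{D^2}2+\frac{2v\sqrt K}\alpha ,$$

so $D\le\bar D$. Also $ES_+\le D^2+\sqrt{\operatorname{Var}S}\le2D^2+2v\sqrt K$. Since $v\sqrt K\le CK^{3/2}/N\le Ct^2$, this bounds $E\bar D$. ∎

*Proof of Lemma 7.* Fix $w\in\mathbb R^K$. Under $f=1$, the variable $\langle V,w\rangle$ is centred, and its absolute value is $A\kappa\sqrt K\,|\langle\tau,w\rangle|$. It is therefore sub-Gaussian, with variance proxy a universal multiple of $A^2\kappa^2K\|w\|^2$. Averaging over the group gives, for a universal $C'$,

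$$P\big(\langle\hat\theta',w\rangle>C'\|w\|\sqrt{v\ell}\big)\le e^{-\ell}.$$

Apply this to $\hat\theta''$ on a $\frac12$-net of the unit sphere with at most $5^K$ points, with $\ell+K\log5$ in place of $\ell$. It follows that $\|\hat\theta''\|\le2C'\sqrt{v(\ell+K\log5)}$ except with probability $e^{-\ell}$. Now condition on $\hat\theta''$ and take $w=\hat\theta''$. ∎

## Appendix B Auxiliary results for the lower bounds

*Proof of Lemma 3.* By Assumption B, transcripts for which some $\int q_i(z\mid y)\,d\mu(y)$ vanishes have probability zero for all data, so we discard them. Then $1+u_i$ is a probability density, and $|u_i|\le e^\varepsilon-1\le2\varepsilon$. Bessel's inequality gives $\sum_jI_j(f)\le\sum_iE_f\|u_i\|^2\le4N$.

Suppose that the $X_i$ are independent with densities $f_i$. Integrating the product in Assumption B shows that the likelihood ratio of the transcript with respect to $P_1$ is

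$$\prod_i\int f_i(1+u_i)\,d\mu=\prod_i(1+\langle f_i-1,u_i\rangle). \tag{14}$$

This gives the formula for $dP_f/dP_1$. When $f_i$ is flat, the $i$th factor is an average of $f_i$ and lies in $[3/4,5/4]$.

For flat $f$ and $f'$, we thus have $dP_{f'}/dP_f=\prod_i(1+y_i)$, where

$$y_i=\frac{\langle f'-f,u_i\rangle}{1+\langle f-1,u_i\rangle}\ge-\frac25 .$$

By (14), $1+y_i$ is the likelihood ratio obtained by changing only the law of $X_i$ from $f$ to $f'$. Hence $E_fy_i=0$. Since $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$, and $y_i^2\le\frac{16}9\langle f'-f,u_i\rangle^2$, we obtain (9).

In a non-interactive protocol, $u_i$ is a function of $(U,Z_i)$, which depends on the data only through $X_i$. Since $f\le5/4$, the expectation of any nonnegative function of $u_i$ under $f$ is at most $5/4$ times its expectation under $1$. ∎

*Proof of Lemma 4.* Assumption A gives $|f_\tau-1|\le\sqrt2A\rho\le1/4$, so every $f_\tau$ is flat.

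For (a), convexity of the divergence and (9) give $\mathrm{KL}(P_1\|P_\pi)\le2\rho^2I_j(1)/K$. Pinsker's inequality finishes the proof.

For (b), let $\tau^{(k)}$ be $\tau$ with its $k$th sign reversed. By (9),

$$\frac1K\sum_{k\in\Gamma_j}\mathrm{KL}\big(P_{f_\tau}\|P_{f_{\tau^{(k)}}}\big)\le\frac{8\rho^2I_j(f_\tau)}{K^2}\le\frac1{32}.$$

By the inequalities of Pinsker and Jensen, the average total variation between neighbours is at most $1/8$. As in Assouad's lemma, any estimator of a uniformly drawn $\tau$ then gets an expected fraction at least $\frac12(1-\frac18)=\frac7{16}$ of the signs wrong.

Let $\hat\tau$ be the first sign vector with $f_{\hat\tau}\in\mathcal C$, or an arbitrary one if there is none. The squared distance $\|f_{\hat\tau}-f_\tau\|^2$ is $4\rho^2$ times the fraction of wrong signs. So if $f_\tau\in\mathcal C$ and $\operatorname{diam}(\mathcal C)\le\rho/4$, this fraction is at most $1/64$. Therefore

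$$\tfrac7{16}\le\tfrac1{64}+\alpha+P_\pi\big(\operatorname{diam}(\mathcal C)>\rho/4\big).$$

The last probability is at least $1/6$, which proves (b). ∎

*Proof of Lemma 5.* Define the positive semidefinite array

$$H(k,k')=\sum_iE_1\big[\langle\psi_k,u_i\rangle\langle\psi_{k'},u_i\rangle\big],$$

and let $H_{jl}$ be its restriction to $\Gamma_j\times\Gamma_l$. Write $K_j=2^j$. For $j\in\mathcal J$, let $Q_j$ be the projection onto the eigenvectors of $H_{jj}$ with eigenvalue at most $2\Lambda/K_j$. Since $\operatorname{tr}H_{jj}\le\Lambda$, the rank of $Q_j$ is at least $K_j/2$.

*The prior.* Draw a uniform sign vector $\tau$, and let $g$ have coefficients $\delta_jK_j^{-1/2}Q_j\tau$ on $\Gamma_j$. The variable $\|Q_j\tau\|^2$ has mean at least $K_j/2$ and variance at most $2K_j$. Each row of $Q_j$ has norm at most one. By the inequalities of Chebyshev and Hoeffding, the event

$$\|Q_j\tau\|^2\ge K_j/4\quad\text{and}\quad\|Q_j\tau\|_\infty\le2\sqrt{\log K_j}$$

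fails with probability at most $32/K_j+2/K_j$. On this event, $\delta_j/2\le\|g\|\le\delta_j$ and $|g|\le3A\delta_j\sqrt j\le1$, so $1+g$ is a density. Let $\pi_j$ be its law conditioned on the event, and let $\pi$ be the average of the $\pi_j$.

*The second moment.* Under $P_1$, the $u_i$ are independent because the coins are private, and they are centred by (14). Identify functions with their coefficient vectors. For two densities $1+g$ and $1+g'$ in the prior,

$$E_1\Big[\frac{dP_{1+g}}{dP_1}\frac{dP_{1+g'}}{dP_1}\Big]=\prod_i\big(1+E_1[\langle g,u_i\rangle\langle g',u_i\rangle]\big)\le\exp\langle g,Hg'\rangle .$$

The right side is positive for all sign vectors, so we may remove the conditioning at the cost of its probability. This gives

$$1+\chi^2(P_\pi\|P_1)\le\Big(1-\frac{34}{K_0}\Big)^{-2}\frac1{L^2}\sum_{j,l\in\mathcal J}E\exp(\tau^\top G_{jl}\tau'), \tag{15}$$

where $\tau,\tau'$ are independent uniform sign vectors and $G_{jl}=\delta_j\delta_l(K_jK_l)^{-1/2}Q_jH_{jl}Q_l$.

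*The interaction between scales.* Since $H$ is positive semidefinite, the Cauchy–Schwarz inequality gives $\|Q_jH_{jl}Q_l\|_{\rm op}\le2\Lambda/\sqrt{K_jK_l}$. Hence

$$\|G_{jl}\|_{\rm op}^2\le\frac{4h^2}{\sqrt{K_jK_l}}\le\frac12,\qquad\|G_{jl}\|_F^2\le\min(K_j,K_l)\,\|G_{jl}\|_{\rm op}^2\le4h^2\,2^{-|j-l|/2}.$$

Let $G=G_{jl}$ and let $\xi$ be an independent standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$ twice, we find

$$Ee^{\tau^\top G\tau'}\le Ee^{\|G\tau'\|^2/2}=Ee^{\xi^\top G\tau'}\le Ee^{\|G^\top\xi\|^2/2}=\det(I-GG^\top)^{-1/2}\le e^{\|G\|_F^2}.$$

The last step uses $-\log(1-x)\le2x$ on $[0,1/2]$. By convexity,

$$\exp\big(4h^22^{-|j-l|/2}\big)\le1+2^{-|j-l|/2}(e^{4h^2}-1).$$

Since $\sum_{l\in\mathbb Z}2^{-|l|/2}\le6$, substituting into (15) proves the lemma. ∎
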